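\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}

\def\H{\mathcal{H}}
\def\DD{\mathbb{D}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Lower semicontinuity of the disturbance singles out the Umegaki relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is proved that the Umegaki relative entropy is the only monotone and additive quantum extension of the Kullback--Leibler divergence whose decrease under every channel (its disturbance) is lower semicontinuous. This is a converse to a theorem of Shirokov.

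In finite dimensions, every monotone additive extension splits into a multiple of the Umegaki relative entropy and a part whose disturbance can be suppressed by arbitrarily small perturbations involving one idle qubit. So the lower semicontinuous envelope of its disturbance, taken with such a qubit, is a constant multiple of the Umegaki disturbance. The constant is determined by one channel from a qutrit to a qubit. If additivity is weakened to a scaling identity, lower semicontinuity still forces the regularization to be the Umegaki relative entropy.

Consequences for R\'enyi divergences and for Gibbs states are obtained.
\end{abstract}

\tableofcontents

\section{Introduction}

A function $\DD(\rho\|\sigma)$ of two quantum states is called monotone if it does not increase under quantum channels. For each channel $\Phi$ it then defines the nonnegative \emph{disturbance}
$$
\Delta^{\DD}_{\Phi}(\rho,\sigma)\doteq\DD(\rho\|\sigma)-\DD(\Phi(\rho)\|\Phi(\sigma))
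$$
on the set where the subtracted term is finite. Shirokov proved that the disturbance of the Umegaki relative entropy $D$ is lower semicontinuous on this set \cite[Theorem 1]{Sh}, and derived many convergence results from this fact. He asked whether the Belavkin--Staszewski entropy, the R\'enyi divergences or other divergences have the same property \cite[Section 5]{Sh}.

The closest candidates are the \emph{additive quantum relative entropies} (additive QREs). These are the monotone functions that are additive on tensor products and equal the Kullback--Leibler (KL) divergence on commuting states. This class is large. It contains families interpolating between the Umegaki and Belavkin--Staszewski entropies \cite{BS,MBV}, and on faithful states Roy has recently identified it with the closure of a complex interpolation construction \cite{Roy}.

In this article we prove that \emph{$D$ is the only additive QRE with lower semicontinuous disturbance}, both in finite dimensions and on separable Hilbert spaces (Theorems \ref{t1} and \ref{t2}).

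We also determine, in finite dimensions, how the property fails for all the others. One fixed channel from a qutrit to a qubit, examined near one fixed pair of states, assigns to each additive QRE a number $\theta\in[0,1]$, its \emph{defect}. We show that $\DD-(1-\theta)D$ is again monotone, and that
\begin{equation}\label{intro}
\liminf_{(\varrho,\varsigma)\to(\rho\otimes\pr0,\,\sigma\otimes\pr0)}\Delta^{\DD}_{\Phi\otimes\id}(\varrho,\varsigma)=(1-\theta)\,\Delta^{D}_{\Phi}(\rho,\sigma)
\end{equation}
for every channel $\Phi$ and all states with $\supp\rho\subseteq\supp\sigma$, where $\id$ is the identity channel of a qubit (Theorem \ref{t4}). Thus the part of the disturbance that survives small perturbations is always a multiple of the Umegaki disturbance. For the Belavkin--Staszewski entropy this part is zero.

Some of the conclusions need neither additivity nor the KL formula. If a monotone function satisfies the usual scaling identity in its second argument and has lower semicontinuous disturbance, then its regularization does not exceed $D$ (Theorem \ref{t1}). Along the way we describe all normalized additive divergences on pairs with a pure first state (Theorem \ref{t3}).

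Several characterizations of $D$ are known. Matsumoto \cite{Mat} and Gour and Tomamichel \cite{GT} assume forms of asymptotic continuity. Wilming, Gallego and Eisert \cite{WGE} and Longo \cite{Longo} assume superadditivity together with continuity or semicontinuity. Gour \cite{Gour} assumes monotonicity with respect to an order defined by catalytic hypothesis testing. Each of these conditions concerns systems of all dimensions. In finite dimensions, our condition on an additive QRE is a single limit relation for a qutrit. It involves singular states, which the classification in \cite{Roy} does not cover.

We use several ideas from earlier work. Comparing an unknown divergence with $D$ on tensor powers is the method of \cite{Mat}. Bounding a divergence by its values on purifications follows the regularized Uhlmann theorem of Mazzola, Sutter and Renner \cite{MSR}. The description on pure states rests on a theorem of Mu, Pomatto, Strack and Tamuz \cite{MPST} about random variables.

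\section{Preliminaries}

\subsection{Basic notations}

Hilbert spaces are finite-dimensional, except in Theorem \ref{t2} and Section 4.3. A \emph{pair} $(\rho,\sigma)$ consists of a state $\rho$ and a positive operator $\sigma$ such that $\supp\rho\subseteq\supp\sigma$. It is a \emph{pair of states} if $\Tr\sigma=1$. A unit vector and the corresponding pure state are denoted by the same letter. A quantum operation is a completely positive trace-non-increasing map, and a channel is a trace-preserving operation.

Let $D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$, $D_{\max}(\rho\|\sigma)=\min\{x\,|\,\rho\le e^x\sigma\}$ and
$$
\widetilde D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\ln\Tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,\qquad \widetilde D_1=D,\quad\widetilde D_\infty=D_{\max}.
$$
For $\alpha\in[\frac12,\infty]$ the sandwiched R\'enyi divergences $\widetilde D_\alpha$ are monotone and additive. They are nondecreasing and continuous in $\alpha$ \cite{Tom}. For diagonal pairs we write $D_\alpha(p\|q)$. With the fidelity $F(\rho,\tilde\rho)=\|\sqrt\rho\sqrt{\tilde\rho}\|_1^2$ put
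$$
D^\varepsilon_{\max}(\rho\|\sigma)=\min\{D_{\max}(\tilde\rho\|\sigma)\,|\,\tilde\rho\textrm{ is a state},\ F(\rho,\tilde\rho)\ge1-\varepsilon\}.
$$

The next lemma collects standard consequences of the pinching method \cite{HP,Tom}.

\begin{lemma}\label{pinch}
Let $(\rho,\sigma)$ be a pair of states in dimension $d$ and let $N=(n+1)^{d^2}$. There are $k\le N$ mutually orthogonal projectors $P_j$ commuting with $\sigma^{\otimes n}$ such that the numbers $p_j=\Tr P_j\rho^{\otimes n}$ and $q_j=\Tr P_j\sigma^{\otimes n}$ are positive, $\sum_jp_j=1$, and
\begin{equation}\label{p1}
\rho^{\otimes n}\le N\sum_j(p_j/q_j)P_j\sigma^{\otimes n},
\end{equation}
\begin{equation}\label{p2}
D_1(p\|q)\ge nD(\rho\|\sigma)-\ln N,\qquad D_\alpha(p\|q)\le n\widetilde D_\alpha(\rho\|\sigma)\quad\forall\alpha\ge\tfrac12.
\end{equation}
Moreover, for any $\varepsilon\in(0,1)$,
\begin{equation}\label{aep}
\limsup_{n\to\infty}n^{-1}D^\varepsilon_{\max}(\rho^{\otimes n}\|\sigma^{\otimes n})\le D(\rho\|\sigma).
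\end{equation}
\end{lemma}

\emph{Proof.} We may assume that $\sigma$ is invertible. The permutation-invariant operators form an algebra of dimension at most $N$, so each of its Hermitian elements has at most $N$ distinct eigenvalues. Let $\rho'$ be the pinching of $\rho^{\otimes n}$ by the spectral projectors of $\sigma^{\otimes n}$. The pinching inequality gives $\rho^{\otimes n}\le N\rho'$.

Let $\sum_jz_jP_j$, $z_j>0$, be the spectral decomposition of the permutation-invariant positive operator $(\sigma^{\otimes n})^{-1}\rho'$. Then $p_j=\Tr P_j\rho'=z_jq_j$, which gives (\ref{p1}). Since $nD(\rho\|\sigma)=D(\rho^{\otimes n}\|\rho')+D_1(p\|q)$ and $D(\rho^{\otimes n}\|\rho')\le\ln N$, the first inequality in (\ref{p2}) holds. The second is the monotonicity of $\widetilde D_\alpha$.

Let $R>D(\rho\|\sigma)$ and choose $\alpha>1$ with $\widetilde D_\alpha(\rho\|\sigma)<R$. Let $P$ be the sum of the $P_j$ with $z_j\le e^{nR}$. By Markov's inequality and (\ref{p2}),
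$$
\eta\doteq1-\Tr P\rho^{\otimes n}\le e^{-n(\alpha-1)(R-\widetilde D_\alpha(\rho\|\sigma))}\to0.
$$
The state $P\rho^{\otimes n}P/(1-\eta)$ has fidelity at least $1-\eta$ with $\rho^{\otimes n}$. By (\ref{p1}) it is bounded by $Ne^{nR}\sigma^{\otimes n}/(1-\eta)$. This implies (\ref{aep}). $\Box$\smallskip

For a bounded real random variable $X$ let $K_a(X)=a^{-1}\ln\mathbb{E}e^{aX}$. Let $K_0(X)=\mathbb{E}X$, and let $K_{+\infty}(X)$ and $K_{-\infty}(X)$ be the essential supremum and infimum of $X$. The function $a\mapsto K_a(X)$ is nondecreasing.

\begin{lemma}\label{mpst}
{\rm\cite[Theorem 1]{MPST}} Let $f$ be a real function of the law of a bounded random variable. Assume that $f(c)=c$ for constants, $f(X)\le f(Y)$ if $X\le Y$, and $f(X+Y)=f(X)+f(Y)$ for independent $X$ and $Y$. Then $f(X)=\int K_a(X)\,\nu(da)$ for a unique Borel probability measure $\nu$ on $[-\infty,+\infty]$.
\end{lemma}

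\subsection{Divergences}

\begin{definition}\label{div}
A \emph{divergence} is a real monotone function $\DD$ on the pairs of states of all finite dimensions such that $\DD(1\|1)=0$ and
\begin{equation}\label{scale}
\DD(\rho\oplus0\,\|\,c\sigma\oplus(1-c))=\DD(\rho\|\sigma)-\ln c,\qquad c\in(0,1].
\end{equation}
It is \emph{additive} if $\DD(\rho\otimes\rho'\|\sigma\otimes\sigma')=\DD(\rho\|\sigma)+\DD(\rho'\|\sigma')$. It \emph{extends KL} if it equals $D$ on commuting pairs. An \emph{additive QRE} is an additive divergence that extends KL.
\end{definition}

No continuity is assumed. We extend a divergence to all pairs by the rule $\DD(\rho\|c\sigma)=\DD(\rho\|\sigma)-\ln c$, $c>0$. This preserves additivity and the coincidence with $D$ on commuting pairs. Claim A below shows that the scaling identity (\ref{scale}) is redundant in the definition of an additive QRE (cf.\ \cite{GT}).

\begin{lemma}\label{basic}
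{\rm A)} A real monotone additive function on pairs of states such that $\DD(\pr0\,\|\,\diag(\frac12,\frac12))=\ln2$ is a divergence.

{\rm B)} Let $\DD$ be a divergence and let $(\rho,\sigma)$, $(\rho',\sigma')$ be pairs. If $\Phi(\rho)=\rho'$ and $\Phi(\sigma)\le\sigma'$ for a quantum operation $\Phi$, then $\DD(\rho'\|\sigma')\le\DD(\rho\|\sigma)$. In particular, $\DD\le D_{\max}$.
\end{lemma}

\emph{Proof.} A) Additivity gives $\DD(1\|1)=0$, so $\DD\ge0$. Let $u(c)=\DD(\pr0\,\|\,\diag(c,1-c))$. The pair in the l.h.s.\ of (\ref{scale}) and the pair $(\rho\otimes\pr0,\sigma\otimes\diag(c,1-c))$ are mapped to each other by channels. So this l.h.s.\ equals $\DD(\rho\|\sigma)+u(c)$. Apply this to the pair defining $u(c')$ and merge, reversibly, the two outcomes on which the first state vanishes. We get $u(cc')=u(c)+u(c')$. As $u\ge0$ and $u(\frac12)=\ln2$, it follows that $u(c)=-\ln c$.

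B) After a common rescaling we may assume that $\Tr\sigma<1$ and $\Tr\sigma'<1$. By (\ref{scale}) the two values are then those at $(\rho\oplus0,\sigma\oplus(1-\Tr\sigma))$ and $(\rho'\oplus0,\sigma'\oplus(1-\Tr\sigma'))$. The first of these pairs is mapped to the second by the channel
$$
\varrho\mapsto\Phi(P\varrho P)\oplus0+[\Tr\varrho-\Tr\Phi(P\varrho P)]\,\frac{(\sigma'-\Phi(\sigma))\oplus(1-\Tr\sigma')}{1-\Tr\Phi(\sigma)},
$$
where $P$ projects onto the first summand. For the last claim apply the map $1\mapsto\rho$ to the pair $(1,e^{-D_{\max}(\rho\|\sigma)})$. $\Box$\smallskip

With a pair $(\varphi,\tau)$ in which $\varphi$ is pure we associate the random variable $X$ obtained by measuring $-\ln\tau$ in the state $\varphi$. Every finitely supported law arises in this way.

\begin{lemma}\label{pure}
For a divergence $\DD$ the value $\DD(\varphi\|\tau)$ is a function $f(X)$ of the law of $X$. It satisfies $f(X+c)=f(X)+c$, $\,f(X)\le f(Y)$ if $X\le Y$, and $K_{-1}(X)\le f(X)\le K_1(X)$.
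\end{lemma}

\emph{Proof.} Let $\tau=\sum\lambda P_\lambda$ be the spectral decomposition. For those $\lambda$ with $P_\lambda\varphi\ne0$ put $V|\lambda\rangle=P_\lambda\varphi/\|P_\lambda\varphi\|$, $\varphi_0=\sum\|P_\lambda\varphi\||\lambda\rangle$ and $\tau_0=\sum\lambda\pr\lambda$. Then $V$ is an isometry, $V\varphi_0=\varphi$, $V\tau_0V^*\le\tau$ and $V^*\tau V=\tau_0$. By Lemma \ref{basic}B, $\DD(\varphi\|\tau)=\DD(\varphi_0\|\tau_0)$, and the latter depends only on the law.

A shift of $X$ is a rescaling of $\tau$. If $X\le Y$ on a finite probability space with weights $w_i$, apply Lemma \ref{basic}B to the vector $\sum\sqrt{w_i}|i\rangle$ and the diagonal operators $e^{-Y}\le e^{-X}$. The operation $\varrho\mapsto\langle\varphi|\varrho|\varphi\rangle$ gives $f\ge K_{-1}$, while $D_{\max}(\varphi\|\tau)=K_1(X)$. $\Box$\smallskip

Let $\psi_\varepsilon=\sqrt{1-\varepsilon}|0\rangle+\sqrt\varepsilon|1\rangle$ and $\psi_\varepsilon^\perp=\sqrt\varepsilon|0\rangle-\sqrt{1-\varepsilon}|1\rangle$. Let $B_\varepsilon$ equal $1$ with probability $\varepsilon$ and $0$ otherwise. For $L\ge0$ put
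$$
G(\varepsilon,L)\doteq\DD(\psi_\varepsilon\|\diag(1,e^{-L}))=f(LB_\varepsilon).
$$
By Lemma \ref{pure}, $G(\varepsilon,0)=0$ and $0\le G(\varepsilon,L+c)-G(\varepsilon,L)\le c$ for $c\ge0$.

\section{The main results}

\subsection{The defect of a divergence and the characterization theorem}

Consider the channel from $\mathbb C^3$ to $\mathbb C^2$ and the qutrit states
$$
\Lambda(\varrho)=P\varrho P+\langle2|\varrho|2\rangle\pr0,\qquad\tau_s=\diag\big(\tfrac{1-s}2,\,s,\,\tfrac{1-s}2\big),
$$
where $P=\pr0+\pr1$. We have $\Lambda(\psi_\varepsilon)=\psi_\varepsilon$ and $\Lambda(\tau_s)=\diag(1-s,s)$. For any divergence, Lemma \ref{pure} gives $\Delta^\DD_\Lambda(\psi_0,\tau_0)=\ln2$ and
$$
\Delta^\DD_\Lambda(\psi_\varepsilon,\tau_s)=\ln2-[G(\varepsilon,L+\ln2)-G(\varepsilon,L)],\qquad L=\ln\tfrac{1-s}{2s},\quad0<s\le\tfrac13.
$$
Define the \emph{defect} of $\DD$ as
\begin{equation}\label{theta}
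\theta(\DD)\doteq1-\liminf_{\varepsilon,s\to0^+}\frac{\Delta^\DD_\Lambda(\psi_\varepsilon,\tau_s)}{\ln2}=\limsup_{\varepsilon\to0^+,\,L\to\infty}\frac{G(\varepsilon,L+\ln2)-G(\varepsilon,L)}{\ln2}.
\end{equation}
It lies in $[0,1]$. \emph{It vanishes if $\Delta_\Lambda^\DD$ is lower semicontinuous at the point $(\psi_0,\tau_0)$.}

\begin{theorem}\label{t1}
Let $\DD$ be a divergence with defect $\theta$.

{\rm A)} For any $t>\theta$ there are $\varepsilon\in(0,1)$ and $C<\infty$ such that
$$
\DD(\rho\|\sigma)\le(1-t)D_{\max}^\varepsilon(\rho\|\sigma)+tD_{\max}(\rho\|\sigma)+C
$$
for all pairs of states in all finite dimensions.

{\rm B)} For any pair of states,
$$
\limsup_{n\to\infty}n^{-1}\DD(\rho^{\otimes n}\|\sigma^{\otimes n})\le(1-\theta)D(\rho\|\sigma)+\theta D_{\max}(\rho\|\sigma).
$$

{\rm C)} Let $\theta=0$. If $\DD$ extends KL, then $n^{-1}\DD(\rho^{\otimes n}\|\sigma^{\otimes n})\to D(\rho\|\sigma)$. If $\DD$ is additive, then $\DD\le D$. If $\DD$ is an additive QRE, then $\DD=D$.
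\end{theorem}

\emph{Proof.} A) By (\ref{theta}) there are $\varepsilon\in(0,1)$ and $L_0\ge0$ such that $G(\varepsilon,L+\ln2)-G(\varepsilon,L)\le t\ln2$ for all $L\ge L_0$. Sum these increments and use the monotonicity of $G$ in $L$ together with $G(\varepsilon,L_0)\le L_0$. This gives
\begin{equation}\label{slope}
G(\varepsilon,L)\le L_0+t(L+\ln2)\qquad\forall L\ge0.
\end{equation}
Let $x=D^\varepsilon_{\max}(\rho\|\sigma)$ and $M=D_{\max}(\rho\|\sigma)\ge x$. Lemma \ref{qubit} below, Lemma \ref{basic}B and (\ref{slope}) imply
$$
\DD(\rho\|\sigma)\le x+\ln2+G\big(\varepsilon,M-x+\ln\tfrac4\varepsilon\big)\le x+t(M-x)+\ln2+L_0+t\ln\tfrac8\varepsilon.
$$

B) If $\theta=1$, use $\DD\le D_{\max}$. Otherwise apply A with $t\in(\theta,1)$ to the tensor powers, use (\ref{aep}), and let $t\to\theta$.

C) If $\DD$ extends KL, then the measurement from Lemma \ref{pinch} and (\ref{p2}) show that
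\begin{equation}\label{lower}
\DD(\rho^{\otimes n}\|\sigma^{\otimes n})\ge nD(\rho\|\sigma)-d^2\ln(n+1).
\end{equation}
All three claims follow from B and (\ref{lower}). $\Box$

\begin{lemma}\label{qubit}
Let $(\rho,\sigma)$ be a pair of states, $\varepsilon\in(0,1)$, $x=D^\varepsilon_{\max}(\rho\|\sigma)$ and $M=D_{\max}(\rho\|\sigma)$. There is a quantum operation $\Phi$ with a qubit input such that
$$
\Phi(\psi_\varepsilon)=\rho\quad\textit{and}\quad\Phi\big(\diag(\tfrac12e^{-x},\tfrac\varepsilon8e^{-M})\big)\le\sigma.
$$
\end{lemma}

\emph{Proof.} Take a state $\tilde\rho\le e^x\sigma$ with $F\doteq F(\rho,\tilde\rho)\ge1-\varepsilon$. By Uhlmann's theorem, $\rho$ and $\tilde\rho$ have purifications $\xi$ and $\eta=\sqrt F\xi+w$ in $\H\otimes\H_R$, where $w\perp\xi$ and $\|w\|^2=1-F$. Put $r=\sqrt{(1-\varepsilon)/F}\le1$ and $\chi=rw/\sqrt\varepsilon$. Since $\chi\perp\xi$ and $\|\chi\|\le1$, the operator $W=|\xi\rangle\langle\psi_\varepsilon|+|\chi\rangle\langle\psi_\varepsilon^\perp|$ is a contraction. It satisfies
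$$
W\psi_\varepsilon=\xi,\qquad W|0\rangle=r\eta,\qquad W|1\rangle=(\xi-r\sqrt{1-\varepsilon}\,\eta)/\sqrt\varepsilon.
$$
For $\Phi=\mathrm{Tr}_RW(\cdot)W^*$ we obtain $\Phi(\psi_\varepsilon)=\rho$, $\Phi(\pr0)\le e^x\sigma$ and $\Phi(\pr1)\le2(\rho+\tilde\rho)/\varepsilon\le4e^M\sigma/\varepsilon$. $\Box$\smallskip

We now pass to separable spaces, the setting of \cite{Sh}. Additivity and the KL formula need only be assumed for faithful states, as in \cite{Roy}.

\begin{theorem}\label{t2}
Let $\DD$ be a monotone $[0,+\infty]$-valued function of two arbitrary states on any separable Hilbert space. Assume that on faithful finite-dimensional states it is additive, and that it equals $D$ when these states commute. Then $\Delta^\DD_\Phi$ is lower semicontinuous on its domain for every channel $\Phi$ if and only if $\DD=D$.
\end{theorem}

\emph{Proof.} The ``if'' part is Theorem 1 in \cite{Sh}. Conversely, taking $\Phi=\mathrm{Tr}$ shows that $\DD$ is lower semicontinuous. Together with monotonicity this implies that
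\begin{equation}\label{approx}
\DD(\Phi_n(\rho)\|\Phi_n(\sigma))\to\DD(\rho\|\sigma)
\end{equation}
for any channels $\Phi_n$ converging strongly to the identity. The same holds for $D$. We use the channels
$$
\Phi_n(\varrho)=(1-\tfrac1n)P_n\varrho P_n+\big[\Tr\varrho-(1-\tfrac1n)\Tr P_n\varrho\big]P_n/\Tr P_n,
$$
where the $P_n$ are finite rank projectors increasing to $I$, and $P_n=I$ in finite dimensions. Their output states are faithful on the range of $P_n$. By monotonicity, the value of $\DD$ at these states may be computed on that range.

Applying (\ref{approx}) to these channels and to their tensor products, we see that $\DD$ is additive on all finite-dimensional states and equals $D$ on the commuting ones. It is finite on each finite-dimensional pair, because such a pair is the image of $(\pr0,\diag(c,1-c))$ under a channel for small $c>0$. So its restriction to finite-dimensional pairs is an additive QRE with zero defect. By Theorem \ref{t1}C this restriction is $D$. A second use of (\ref{approx}) gives $\DD=D$ everywhere. $\Box$

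\subsection{Additive divergences on pure states}

Put $\alpha(a)=1/(1-a)$, which maps $[-1,1]$ onto $[\frac12,\infty]$. In the notation of Lemma \ref{pure} we have $\widetilde D_{\alpha(a)}(\varphi\|\tau)=K_a(X)$.

\begin{theorem}\label{t3}
Let $\DD$ be an additive divergence.

{\rm A)} There is a unique Borel probability measure $\nu$ on $[-1,1]$ such that
\begin{equation}\label{env}
\DD(\rho\|\sigma)\le\int\widetilde D_{\alpha(a)}(\rho\|\sigma)\,\nu(da)
\end{equation}
for all pairs, with equality whenever $\rho$ is pure.

{\rm B)} $\theta(\DD)=\nu((0,1])$.

{\rm C)} If $\DD$ is an additive QRE, then $\nu([-1,0))=0$.
\end{theorem}

\emph{Proof.} A) By Lemma \ref{pure}, $|f(X)-f(Y)|\le\|X-Y\|_\infty$ for finite-valued variables. So the formula $f(X)=\lim_kf(\lfloor kX\rfloor/k)$ extends $f$ to bounded variables. The extension is monotone, and it is additive because $\DD$ is. Lemma \ref{mpst} gives a representing measure $\nu$. It is already determined by finite-valued variables, since each $K_a$ obeys the same Lipschitz bound.

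For $X=LB_{e^{-L}}$ we have $f(X)\le K_1(X)\le\ln2$. At the same time $K_a(X)\ge0$ for all $a$, and $K_a(X)\ge L(1-1/a)$ for $a>1$. Letting $L\to\infty$ shows that $\nu((1,+\infty])=0$. The same argument with $-X$ and $f\ge K_{-1}$ shows that $\nu([-\infty,-1))=0$. This proves the equality for pure $\rho$.

Let $(\rho,\sigma)$ be any pair of states, and use the notation of Lemma \ref{pinch}. For a purification $\xi$ of $\rho^{\otimes n}$ define the isometry $V|j\rangle=(P_j\otimes I_R)\xi/\sqrt{p_j}$. The channel $\mathrm{Tr}_RV(\cdot)V^*$ maps the pure state $\sum\sqrt{p_j}|j\rangle$ to $\rho^{\otimes n}$. By (\ref{p1}) it maps $\diag(q_j)$ to
$$
\sum_j(q_j/p_j)P_j\rho^{\otimes n}P_j\le N\sigma^{\otimes n}.
$$
Hence $n\DD(\rho\|\sigma)\le f(X)+\ln N$, where $X=-\ln q_j$ with probability $p_j$.

Let $a\ne0,1$, $\alpha=\alpha(a)$ and $t_j=p_j^\alpha q_j^{1-\alpha}$. Then $\mathbb Ee^{aX}=\sum t_j^{1-a}$. By Jensen's inequality this sum is at most $k^a(\sum t_j)^{1-a}$ if $a>0$, and at least this number if $a<0$. In both cases
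$$
K_a(X)\le\ln k+D_\alpha(p\|q)\le\ln N+n\widetilde D_\alpha(\rho\|\sigma).
$$
By continuity this holds also for $a=0,1$. Integrating, dividing by $n$ and letting $n\to\infty$ gives (\ref{env}).

B) For $L,c\ge0$ we have
$$
K_a((L+c)B_\varepsilon)-K_a(LB_\varepsilon)=\int_L^{L+c}\frac{\varepsilon e^{al}}{1-\varepsilon+\varepsilon e^{al}}\,dl.
$$
If $a\le0$, the integrand is at most $\varepsilon$. If $a>0$, it is at most $1$ and tends to $1$ when $\varepsilon e^{aL}\to\infty$. So $\theta(\DD)\le\nu((0,1])$, and by dominated convergence
\begin{equation}\label{inc}
G(\varepsilon,L+c)-G(\varepsilon,L)\to c\,\nu((0,1])\quad\textrm{if}\quad\varepsilon\to0,\ \ L^{-1}\ln\varepsilon\to0.
\end{equation}
This gives the reverse inequality.

C) By (\ref{lower}) and additivity, $\DD\ge D$. So $f(X)\ge K_0(X)=-1$ for $X=-LB_{1/L}$. Here $K_a(X)\le0$ for all $a$, and $K_a(X)\le-L+a_0^{-1}\ln L$ for $a\le-a_0<0$. Letting $L\to\infty$ shows that $\nu([-1,-a_0])=0$. $\Box$\smallskip

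\textbf{Note:} Every probability measure on $[-1,1]$ occurs, since the r.h.s.\ of (\ref{env}) is itself an additive divergence. In particular, $(1-\theta)D+\theta D_{\max}$ has defect $\theta$, so Theorem \ref{t1}B is sharp.

\subsection{The lower semicontinuous part of the disturbance}

Denote by $\underline\Delta^\DD_\Phi(\rho,\sigma)$ the l.h.s.\ of (\ref{intro}), where the lower limit is taken over pairs of states on $\H\otimes\mathbb C^2$. At the limit point itself the disturbance equals $\Delta^\DD_\Phi(\rho,\sigma)$.

\begin{theorem}\label{t4}
Let $\DD$ be an additive QRE with defect $\theta$.

{\rm A)} If $\theta>0$, then $\DD=(1-\theta)D+\theta\,\DD_1$, where $\DD_1$ is an additive QRE with defect $1$. This is the only representation of $\DD$ as a convex combination of $D$ and an additive QRE with defect $1$.

{\rm B)} For any channel $\Phi$ and any pair of states in finite dimensions,
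$$
\Delta^\DD_\Phi(\rho,\sigma)\ge\underline\Delta^\DD_\Phi(\rho,\sigma)=(1-\theta)\Delta^D_\Phi(\rho,\sigma).
$$
\end{theorem}

\emph{Proof.} A) Let $E=\DD-(1-\theta)D$. This function is additive and satisfies $E(\rho\|c\sigma)=E(\rho\|\sigma)-\theta\ln c$. We have to prove that it is monotone under channels. By Lemma \ref{anti} below, it is nonincreasing in its second argument on invertible operators.

Put $G_1(\varepsilon,L)=E(\psi_\varepsilon\|\diag(1,e^{-L}))=G(\varepsilon,L)-(1-\theta)\varepsilon L$. By (\ref{inc}), $G_1(\frac1k,k+u)-G_1(\frac1k,k)\to\theta u$ as $k\to\infty$ for each real $u$. So for any pair of states $(\rho,\sigma)$,
\begin{equation}\label{flat}
\begin{aligned}
E\big(\rho\otimes\psi_{1/k}\|\sigma\otimes\diag(e^u,e^{-k})\big)&=E(\rho\|\sigma)-\theta u+G_1(\tfrac1k,k+u)\\
&=E(\rho\|\sigma)+G_1(\tfrac1k,k)+o(1).
\end{aligned}
\end{equation}

Let $\omega$ be a state with the same support as $\sigma$, and restrict to this support. Then $e^{-b}\sigma\le\omega\le e^b\sigma$ for some $b$. The operator
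$$
S_k=\omega\otimes\pr0+e^{-k}\sigma\otimes\pr1
$$
lies between the second arguments in (\ref{flat}) with $u=-b$ and $u=b$. By Lemma \ref{anti}, $E(\rho\otimes\psi_{1/k}\|S_k)$ is also given by the last line of (\ref{flat}). Directly,
$$
D(\rho\otimes\psi_{1/k}\|S_k)=(1-\tfrac1k)D(\rho\|\omega)+\tfrac1kD(\rho\|\sigma)+1.
$$
Therefore
\begin{equation}\label{two}
\lim_{k\to\infty}\big[\DD(\rho\otimes\psi_{1/k}\|S_k)-G(\tfrac1k,k)\big]=(1-\theta)D(\rho\|\omega)+E(\rho\|\sigma).
\end{equation}

For a channel $\Phi$, relation (\ref{two}) applies also to the states $\Phi(\rho),\Phi(\omega),\Phi(\sigma)$. The monotonicity of $\DD$ under $\Phi\otimes\id$ and the nonnegativity of $D$ give
$$
E(\Phi(\rho)\|\Phi(\sigma))\le E(\rho\|\sigma)+(1-\theta)D(\rho\|\omega).
$$
For $\omega=(1-t)\rho+t\sigma$ we have $D(\rho\|\omega)\le-\ln(1-t)$, which vanishes as $t\to0$. So $E$ is monotone.

Thus $\DD_1=E/\theta$ is an additive QRE. By Theorem \ref{t3} its measure is the normalized restriction of $\nu$ to $(0,1]$, so its defect is $1$. The same theorem shows that the defect is an affine function of an additive divergence, which gives uniqueness.\smallskip

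B) If $\theta=0$, then $\DD=D$ by Theorem \ref{t1}C, and the terms with $\DD_1$ are absent. In all cases $\Delta^\DD\ge(1-\theta)\Delta^D$ for every channel. Since $\Delta^D_{\Phi\otimes\id}$ is lower semicontinuous \cite{Sh}, we get $\underline\Delta^\DD_\Phi\ge(1-\theta)\Delta^D_\Phi$.

For the reverse inequality take
\begin{equation}\label{seq}
\varrho_k=\rho\otimes\psi_{1/k},\qquad\varsigma_k=\big(\sigma\otimes\pr0+e^{-k}\rho\otimes\pr1\big)/(1+e^{-k}).
\end{equation}
Then $\Delta^D_{\Phi\otimes\id}(\varrho_k,\varsigma_k)=(1-\frac1k)\Delta^D_\Phi(\rho,\sigma)$, while $\Delta^{\DD_1}_{\Phi\otimes\id}(\varrho_k,\varsigma_k)\to0$ by Lemma \ref{screen} below. $\Box$

\begin{lemma}\label{screen}
If $\DD$ is an additive divergence with defect $1$, then $\Delta^\DD_{\Phi\otimes\id}(\varrho_k,\varsigma_k)\to0$ along the sequence {\rm(\ref{seq})}, for any channel and any pair of states.
\end{lemma}

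\emph{Proof.} The normalizing factor in (\ref{seq}) cancels in the disturbance, so we omit it. Let $M=D_{\max}(\rho\|\sigma)$ and $k\ge M$. Since $\sigma\ge e^{-M}\rho$, the value of $\DD$ at the input is at most
$$
\DD\big(\rho\otimes\psi_{1/k}\|\rho\otimes\diag(e^{-M},e^{-k})\big)=M+G(\tfrac1k,k-M).
$$
Discarding everything except the qubit shows that the value at the output is at least $G(\frac1k,k)$. The difference tends to zero by (\ref{inc}). $\Box$

\begin{lemma}\label{anti}
Let $\DD$ be an additive QRE with defect $\theta$, let $\rho$ be a state, and let $\sigma\le\sigma'$ be invertible positive operators. Then
$$
\DD(\rho\|\sigma)-\DD(\rho\|\sigma')\ge(1-\theta)\big[D(\rho\|\sigma)-D(\rho\|\sigma')\big].
$$
\end{lemma}

\emph{Proof.} We transfer the difference $c=\Tr\rho(\ln\sigma'-\ln\sigma)\ge0$ from $n$ copies to one qubit, leaving the first state exactly unchanged. By Lemma \ref{basic}B we may assume that $c>0$.

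Let $\lambda$ be the least eigenvalue of $\sigma'$, and choose $\ell\ge c$ with $e^{-\ell}\|\sigma\|\le e^{-c}\lambda$. Fix $\varepsilon,\kappa\in(0,1)$ and $\delta\in(0,c/2)$, and let $c'=c-2\delta$. Write $\rho_n,\sigma_n,\sigma'_n$ for the $n$-th tensor powers and put
$$
R=\rho_n\otimes\psi_\varepsilon,\qquad S=\sigma_n\otimes\diag(1,e^{-\ell n}),\qquad S'=\sigma'_n\otimes\diag(e^{-c'n},e^{-\ell n}).
$$

\emph{Step 1: a bounded operator that performs the transfer.} Let $Y=\ln\sigma-\Tr\rho\ln\sigma$ and $Y'=\ln\sigma'-\Tr\rho\ln\sigma'$. Let $\bar Y$ and $\bar Y'$ be their averages over the $n$ factors, and let $J_n=\bar Y^2+\bar Y'^2$. Denote by $P$ and $P'$ the spectral projectors of $\bar Y$ and $\bar Y'$ for the interval $[-\delta,\delta]$, and put $A=P'P$. Then
\begin{equation}\label{A1}
A\sigma_nA^*\le e^{n(\Tr\rho\ln\sigma+\delta)}P'\le e^{-c'n}\sigma'_n.
\end{equation}
Since $I-A=(I-P')+P'(I-P)$, we also have
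\begin{equation}\label{A2}
(I-A)^*(I-A)\le2(I-P')+2(I-P)\le2\delta^{-2}J_n.
\end{equation}
Define
$$
W=I-\varepsilon^{-1/2}(I-A)\otimes|0\rangle\langle\psi_\varepsilon^\perp|=A\otimes\pr0+Z\otimes|0\rangle\langle1|+I\otimes\pr1,
$$
where $Z=\sqrt{(1-\varepsilon)/\varepsilon}\,(I-A)$ and $\|Z\|^2\le4/\varepsilon$. The first expression gives $WRW^*=R$. The second gives
$$
WSW^*\le\big(A\sigma_nA^*+2e^{-\ell n}Z\sigma_nZ^*\big)\otimes\pr0+2e^{-\ell n}\sigma_n\otimes\pr1\le\tfrac9\varepsilon S',
$$
where we used (\ref{A1}), the choice of $\ell$, and $\sigma_n\le\sigma'_n$. By (\ref{A2}),
\begin{equation}\label{WW}
W^*W\le(1+\kappa)I+C_0\,J_n\otimes I,\qquad C_0=2(1+\kappa^{-1})\varepsilon^{-1}\delta^{-2}.
\end{equation}

\emph{Step 2: passing to a quantum operation.} Let $\mathcal T$ be the operation from Lemma \ref{filter} below with $T=C_0/\kappa$. By (\ref{WW}) the map
$$
\Psi(\varrho)=(1+2\kappa)^{-1}W\,(\mathcal T\otimes\id)(\varrho)\,W^*
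$$
is a quantum operation. It satisfies $\Psi(R)=p_nR$ with $p_n\to(1+2\kappa)^{-1}$, and $\Psi(S)\le C_1S'$ with $C_1\ge1$ independent of $n$.

\emph{Step 3: the cost of failure.} Since $S'\ge(\lambda e^{-\ell})^nI$, we have $(\Tr S)R\le2e^{\ell_1n}S'$ for some $\ell_1\ge0$ depending only on $\sigma$, $\sigma'$ and $\ell$. The channel
$$
\varrho\mapsto\Psi(\varrho)\otimes\pr0+[\Tr\varrho-\Tr\Psi(\varrho)]\,R\otimes\pr1
$$
maps $R$ to $R\otimes\diag(p_n,1-p_n)$. It maps $S$ to an operator bounded by $S'\otimes\diag(C_1,2e^{\ell_1n})$. Lemma \ref{basic}B, additivity and the KL formula for the last factor imply
$$
\DD(R\|S)\ge\DD(R\|S')-(1-p_n)\ell_1n-\ln(4C_1).
$$
Here
$$
\DD(R\|S)=n\DD(\rho\|\sigma)+G(\varepsilon,\ell n),\qquad\DD(R\|S')=n\DD(\rho\|\sigma')+c'n+G(\varepsilon,(\ell-c')n).
$$
We have $K_0(LB_\varepsilon)=\varepsilon L$, and $K_a(LB_\varepsilon)/L\to1$ as $L\to\infty$ for $a>0$. So Theorem \ref{t3} gives $G(\varepsilon,L)/L\to\theta+(1-\theta)\varepsilon$. Dividing by $n$ and letting $n\to\infty$, we obtain
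$$
\DD(\rho\|\sigma)-\DD(\rho\|\sigma')\ge(1-\theta)(1-\varepsilon)c'-2\kappa\ell_1.
$$
It remains to let $\kappa$, $\varepsilon$ and $\delta$ tend to zero. $\Box$\smallskip

The last lemma provides a filter that suppresses atypical states but preserves $\rho^{\otimes n}$ exactly, up to a scalar. Raising a success probability while controlling the second argument is also a step in \cite[Section 5]{Roy}. The proof below does not rely on that work.

\begin{lemma}\label{filter}
Let $\rho$ be a state, $\sigma$ an invertible positive operator, and $Y,Y'$ Hermitian operators with $\Tr\rho Y=\Tr\rho Y'=0$. Define $J_n$ as above. There is $C\ge0$ such that for all $n$ and all $T>0$ some quantum operation $\mathcal T$ satisfies
$$
\mathcal T(\rho^{\otimes n})=p\rho^{\otimes n}\ \textit{with}\ e^{-CT/n}\le p\le1,\qquad\mathcal T(\sigma^{\otimes n})\le e^{CT}\sigma^{\otimes n},\qquad\mathcal T^*(J_n)\le I/T.
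$$
\end{lemma}

\emph{Proof.} Write $J_n=n^{-2}\sum_{i,j}h_{ij}$, where $h_{ij}=Y_iY_j+Y'_iY'_j$ is Hermitian and acts on the one or two factors in $\{i,j\}$. Let $\rho_{ij}$ be the tensor power of $\rho$ on these factors and $Q$ its support projector. Put $g_{ij}=\frac12(h_{ij}+Qh_{ij}-h_{ij}Q)$. Then $g_{ij}+g_{ij}^*=h_{ij}$ and $g_{ij}Q=\frac12Qh_{ij}Q$. So
$$
z_{ij}=g_{ij}\rho_{ij}+\rho_{ij}g_{ij}^*-(\Tr\rho_{ij}h_{ij})\rho_{ij}
$$
is Hermitian, traceless and supported in the range of $Q$. Up to their position there are only two such operators. Hence there is $b>0$, independent of $n$, for which all $\omega_{ij}=\rho_{ij}+z_{ij}/b$ are states. Define
$$
\mathcal L(\varrho)=n^{-2}\sum_{i,j}\big[-g_{ij}\varrho-\varrho g_{ij}^*+b\,(\omega_{ij}\otimes\mathrm{Tr}_{\{i,j\}}\varrho-\varrho)\big].
$$
This is the sum of a completely positive map and a map of the form $\varrho\mapsto U\varrho+\varrho U^*$. So $e^{t\mathcal L}$ is completely positive for $t\ge0$. By construction
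$$
\mathcal L^*(I)=-J_n,\qquad\mathcal L(\rho^{\otimes n})=-\frac vn\,\rho^{\otimes n},\qquad v=\Tr\rho(Y^2+Y'^2).
$$

Each term of $\mathcal L(\sigma^{\otimes n})$ is one of two fixed Hermitian operators on the factors $\{i,j\}$, tensored with copies of $\sigma$. As $\sigma$ is invertible, $\mathcal L(\sigma^{\otimes n})\le C\sigma^{\otimes n}$ for some $C\ge v$ independent of $n$. It follows that $e^{-Ct}e^{t\mathcal L}(\sigma^{\otimes n})$ is nonincreasing in $t$.

Finally, $\frac d{dt}e^{t\mathcal L^*}(I)=-e^{t\mathcal L^*}(J_n)\le0$. So each $e^{t\mathcal L}$ is a quantum operation, and
$$
\int_0^Te^{t\mathcal L^*}(J_n)\,dt=I-e^{T\mathcal L^*}(I)\le I.
$$
The operation $\mathcal T=T^{-1}\int_0^Te^{t\mathcal L}\,dt$ has all the required properties. $\Box$

\section{Applications}

\subsection{The Belavkin--Staszewski and R\'enyi divergences}

The Belavkin--Staszewski entropy $\Tr\rho\ln(\rho^{1/2}\sigma^{-1}\rho^{1/2})$ equals $K_1(X)$ when $\rho$ is pure. So its defect is $1$, and $\underline\Delta^\DD_\Phi=0$ for it by Theorem \ref{t4}B. After an idle qubit is added, lower semicontinuity therefore fails at \emph{every} pair with positive disturbance.

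The contraction of discontinuity jumps, proved for $D$ in \cite[Proposition 1]{Sh}, fails for this entropy too. At $(\psi_\varepsilon,\tau_\varepsilon)$ its values before and after $\Lambda$ are $\ln3$ and $\ln2$ for all $\varepsilon\in(0,1)$. At $\varepsilon=0$ they are $\ln2$ and $0$. So $\Lambda$ increases the jump from $\ln\frac32$ to $\ln2$.

For R\'enyi divergences of orders other than one we have the following.

\begin{property}
{\rm A)} Let $\alpha\in(1,\infty)$. Any divergence that equals $D_\alpha$ on commuting pairs has defect $1$. If it is additive, then $\underline\Delta^\DD_\Phi=0$ for all $\Phi$.

{\rm B)} Let $\alpha\in(0,1)$. Let $\DD=(\alpha-1)^{-1}\ln Q$ be a monotone $[0,+\infty]$-valued function of two arbitrary finite-dimensional states that equals $D_\alpha$ on commuting states. Assume the direct sum rule
$$
Q(\tfrac12\rho\oplus\tfrac12,\tfrac12\sigma\oplus\tfrac12)=\tfrac12(1+Q(\rho,\sigma)).
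$$
Then $\Delta^\DD_\Phi$ is lower semicontinuous on its domain for every channel $\Phi$ if and only if $Q$ is continuous.
\end{property}

\emph{Proof.} A) Measuring in the standard basis gives $G(\varepsilon,L)\ge L+\frac\alpha{\alpha-1}\ln\varepsilon$. This contradicts (\ref{slope}) for any $t<1$. The second claim follows from Lemma \ref{screen}.

B) If $Q$ is continuous, then so is the disturbance, as a function with values in $[0,+\infty]$. Conversely, the channel $\mathrm{Tr}$ shows that $Q$ is upper semicontinuous.

Any two states in dimension $d$ can be written as $\rho=\sum_{j\le d}p_j\varphi_j$ and $\sigma=\sum_{j\le d}q_j\varphi_j$ with common pure states $\varphi_j$. Indeed, $\rho=\omega^{1/2}T\omega^{1/2}$ with $\omega=\rho+\sigma$ and $0\le T\le I$, and it suffices to diagonalize $T$.

Let $(\rho_n,\sigma_n)\to(\rho_0,\sigma_0)$. Every subsequence has a further subsequence along which the data $p_j^n,q_j^n,\varphi_j^n$ converge. Along it the commuting states
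$$
\tfrac12\Big(\sum_jp^n_j\varphi^n_j\otimes\pr j\Big)\oplus\tfrac12,\qquad\tfrac12\Big(\sum_jq^n_j\varphi^n_j\otimes\pr j\Big)\oplus\tfrac12
$$
converge, and their values of $\DD$ converge to the finite value at the limit. One fixed channel maps them to $\frac12\rho_n\oplus\frac12$ and $\frac12\sigma_n\oplus\frac12$. The lower semicontinuity of its disturbance and the direct sum rule give $\liminf Q(\rho_n,\sigma_n)\ge Q(\rho_0,\sigma_0)$ along that subsequence. So $Q$ is also lower semicontinuous. $\Box$\smallskip

By claim B, the Petz divergences of orders in $(0,1)$ and the sandwiched ones of orders in $[\frac12,1)$ have lower semicontinuous disturbance in finite dimensions. The geometric R\'enyi divergences of orders in $(0,1)$ do not, since their $Q$ vanishes on any two distinct pure states.

\subsection{Rigidity and reversibility}

\begin{corollary}
Let $\DD$ be an additive QRE with defect $\theta$.

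{\rm A)} If $\DD(\varphi\|\sigma)=D(\varphi\|\sigma)$ for one noncommuting pair with $\varphi$ pure, then $\DD=D$ on all pairs in all finite dimensions.

{\rm B)} The number $1-\theta$ is the largest $c\ge0$ such that $\Delta^\DD_\Phi\ge c\,\Delta^D_\Phi$ for all channels. If $\theta<1$, then $\Delta^\DD_\Phi(\rho,\sigma)=0$ if and only if some channel maps $\Phi(\rho)$ to $\rho$ and $\Phi(\sigma)$ to $\sigma$.
\end{corollary}

\emph{Proof.} A) The variable $X$ of this pair is not constant, so $K_a(X)>K_0(X)$ for all $a>0$. By Theorem \ref{t3} the measure $\nu$ is concentrated at $0$ and $\theta=0$. Apply Theorem \ref{t1}C.

B) The inequality with $c=1-\theta$ is in Theorem \ref{t4}B. Applying the inequality with any $c$ to $\Lambda$ and the pairs $(\psi_\varepsilon,\tau_s)$ shows that $c\le1-\theta$. The last claim then follows from monotonicity and Petz's theorem for $D$ \cite{Petz}. $\Box$

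\subsection{Gibbs states and the free energy}

Let $\gamma=e^{-\beta H}/\Tr e^{-\beta H}$ be a Gibbs state of an infinite-dimensional system, where $\beta>0$ and $\Tr e^{-\beta H}<+\infty$. Any additive QRE provides a candidate $\beta^{-1}\DD(\rho\|\gamma)$ for the excess free energy. All candidates other than the usual one fail in two ways, already for this fixed $\gamma$.

\begin{property}
There are a channel $\Phi$ with $\Phi(\gamma)=\gamma$ and a pure state $\varphi$ with all energy moments finite that have the following property. Let $\DD$ be any monotone $[0,+\infty]$-valued function of two states on separable spaces whose restriction to finite-dimensional pairs is an additive QRE other than $D$. Then

{\rm A)} the function $\rho\mapsto\DD(\rho\|\gamma)-\DD(\Phi(\rho)\|\gamma)$ is not lower semicontinuous on its domain;

{\rm B)} $\DD(\varphi\|\gamma)=+\infty$, although $D(\varphi\|\gamma)<+\infty$.
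\end{property}

\emph{Proof.} The defect $\theta$ is positive by Theorem \ref{t1}C. Write $\gamma=\sum_{k\ge0}g_k\pr k$, with the labels chosen so that $g_0>g_1$.

A) Let $V=|0\rangle\langle1|+\sum_{k\ge2}\pr k$. The channel
$$
\Phi(\varrho)=V\varrho V^*+\langle0|\varrho|0\rangle\big[(1-g_1/g_0)\pr0+(g_1/g_0)\pr1\big]
$$
preserves $\gamma$. Put $c=\ln(g_0/g_1)$, $L_k=\ln(g_1/g_k)\to\infty$ and, for large $k$, $\varepsilon_k=e^{-\sqrt{L_k}}$. The channel maps $\sqrt{1-\varepsilon_k}|1\rangle+\sqrt{\varepsilon_k}|k\rangle$ to $\sqrt{1-\varepsilon_k}|0\rangle+\sqrt{\varepsilon_k}|k\rangle$. Lemma \ref{pure} applies to these states, because the unused levels of $\gamma$ can be reversibly merged into one. By (\ref{inc}) the disturbance is
$$
c-[G(\varepsilon_k,L_k+c)-G(\varepsilon_k,L_k)]\to(1-\theta)c,
$$
whereas at the limit state $|1\rangle$ it equals $c$.

B) Choose distinct indices $k_m$ with $l_m=-\ln g_{k_m}\ge m^2$. Let $\varphi=\sum_m\sqrt{w_m}|k_m\rangle$, where $w_m$ is proportional to $e^{-\sqrt{l_m}}$. All the sums $\sum_mw_ml_m^r$, $r\geq1$, are finite, and so are the energy moments and $D(\varphi\|\gamma)$.

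Let $\varphi_m$ be the normalized component of $\varphi$ orthogonal to $|k_m\rangle$, and let $V_m=|0\rangle\langle\varphi_m|+|1\rangle\langle k_m|$. The channel $\varrho\mapsto V_m\varrho V_m^*\oplus\Tr(I-V_m^*V_m)\varrho$ maps $(\varphi,\gamma)$ to a qutrit pair with pure first state, whose variable $X$ dominates $l_mB_{w_m}$. Choose $a_0>0$ with $\nu([a_0,1])>0$. Then
$$
\DD(\varphi\|\gamma)\ge G(w_m,l_m)\ge\nu([a_0,1])\,(l_m+a_0^{-1}\ln w_m)\to+\infty.\quad\Box
$$

\subsection{A nonadditive divergence with lower semicontinuous disturbance}

Without additivity, the regularization in Theorem \ref{t1}C cannot be omitted. To see this, restrict Kosaki's variational formula \cite{Kos} to positive contractions:
$$
m_\lambda(\rho,\sigma)=\min_{0\le T\le I}\big[\Tr\rho(I-T)^2+\lambda\Tr\sigma T^2\big],\qquad\DD_*(\rho\|\sigma)=\int_0^\infty\Big[\frac\lambda{1+\lambda}-m_\lambda(\rho,\sigma)\Big]\frac{d\lambda}\lambda.
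$$
The integrand is nonnegative, as scalar $T$ show.

Let $\rho=\sum r_i\pr{e_i}$ and $\sigma=\sum s_j\pr{u_j}$, where we may assume that all $s_j>0$. Over all operators $T$, the expression $\Tr\rho(I-T)^*(I-T)+\lambda\Tr\sigma TT^*$ has the unique minimizer
$$
\langle u_j|T_\lambda|e_i\rangle=\langle u_j|e_i\rangle\,r_i/(r_i+\lambda s_j).
$$
Inserting its minimum into the integral in place of $m_\lambda$ gives $D(\rho\|\sigma)$. So $\DD_*\le D$, with equality for commuting pairs. For a noncommuting pair the inequality is strict, since $\lambda T_\lambda$ tends to the non-Hermitian operator $\sigma^{-1}\rho$ as $\lambda\to\infty$.

The function $m_\lambda$ is continuous, and by Kadison's inequality it does not decrease under channels. Compressing $T$ to the first summand shows that $m_\lambda(\rho\oplus0,c\sigma\oplus(1-c))=m_{c\lambda}(\rho,\sigma)$, which gives (\ref{scale}). Thus $\DD_*$ is a divergence that extends KL and differs from $D$. Its disturbance is an integral of nonnegative continuous functions, so it is lower semicontinuous by Fatou's lemma.

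\section{Concluding remarks and open questions}

Within the class of additive QREs, the property established in \cite{Sh} is equivalent to the Umegaki formula. In finite dimensions its failure is measured by one number, which is also the weight of the non-Umegaki part. We leave three questions open.

\begin{itemize}
\item Our proofs use lower semicontinuity also along sequences on which both terms of the disturbance are unbounded. Does the contraction of finite discontinuity jumps \cite[Proposition 1]{Sh} alone characterize $D$ among additive QREs?
\item An additive divergence with lower semicontinuous disturbance that does not extend KL is bounded by a mixture of the $\widetilde D_\alpha$, $\alpha\in[\frac12,1]$, and equals it on pure states. Which functions on mixed states are possible?
\item Theorem \ref{t4} is proved in finite dimensions. What is its correct form for normal states of von Neumann algebras, where both $\DD$ and $D$ may be infinite?
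\end{itemize}

\end{document}
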